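# Neighbourliness of positive hulls of random walks: the threshold is not distribution-free

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-neighbourliness of the cone generated by $n$ steps of a random walk in $\mathbb R^d$ with symmetric, absolutely continuous increments, where $k\ge1$ is fixed and $d\sim c\log n$. The expected face numbers of this cone do not depend on the law of the increments. We show that the threshold for neighbourliness does. With probability tending to one, the Gaussian cone is not $k$-neighbourly for $c\le ek+0.65$, whereas the cone of a suitable Gaussian scale mixture, depending on $d$, is $k$-neighbourly for $c\ge ek+0.621$. Both cones remain neighbourly in a range where the expected number of missing faces diverges. We also determine, to within $2/k$, the best constant valid for all laws, and apply the results to uniform recovery of monotone signals.

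## 1. Introduction

This paper asks how far the strong threshold theorem of Kabluchko and Steigenberger [9] can be improved. Consider a random walk $S_i=\xi_1+\dots+\xi_i$ in $\mathbb R^d$ whose i.i.d. increments have an absolutely continuous, centrally symmetric law, and put
$$C_n^B:=\operatorname{pos}\{S_1,\dots,S_n\}.$$
The cone is *$k$-neighbourly* if its number $f_k(C_n^B)$ of $k$-faces equals $\binom nk$. We fix $k\ge1$ and work in the regime
$$d\to\infty,\qquad n=n(d),\qquad d/\log n\to c\in(0,\infty). \tag{1.1}$$
The law of the increments may depend on $d$.

Godland and Kabluchko [6] showed that $\mathbb E f_k(C_n^B)$ is the same for all such laws. In [9] this expectation is expressed through the $r$-Lah distribution with $r=1/2$, and two thresholds are derived. The ratio $\mathbb E f_k(C_n^B)/\binom nk$ passes from $0$ to $1$ at $c=k+\frac12$. For $c>ek+\frac e2$, the cone is $k$-neighbourly with probability tending to $1$. Optimizing the first-moment argument behind the latter result lowers its constant to
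$$c_k^*:=\min_{x>1}\frac{kx+(x-1)/2}{\log x}\ \le\ ek+\frac{e-1}2 .$$
This is the point at which the expected number of missing faces stops diverging.

We prove that the following statements hold for every fixed $k\ge 1$, with probability tending to $1$.

- For Gaussian increments, $C_n^B$ is not $k$-neighbourly if $c\le ek+\max\{0.65,\frac{e-1}2-\frac2k\}$.
- For a certain rotation-invariant Gaussian scale mixture, $C_n^B$ is $k$-neighbourly if $c>ek+\log\frac{1+e}2=ek+0.6201\ldots$
- For Gaussian increments, $C_n^B$ is $k$-neighbourly if $c>c_k^*-\varepsilon_k$, for some $\varepsilon_k>0$.

Thus no single threshold serves all laws, and the best constant that is sufficient for all of them is $ek+\frac{e-1}2-O(1/k)$. For $k=1$, the constant of [9] is about $4.08$ and $c_1^*\approx3.54$. The Gaussian cone fails up to $c=3.368$, while the mixture succeeds from $c=3.339$ on. We do not determine the exact threshold for either law.

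The effect comes from the parameter $r=1/2$. Informally, each of the $k$ chosen points contributes $\log n$ to the mean $(k+\frac12)\log n$ of the $r$-Lah distribution, and the start of the walk contributes $\frac12\log n$. The $k$ points can be placed where the walk is atypical, but the start is shared by all choices. What matters is therefore the shape of a typical initial segment, and expected face numbers do not describe it.

Strong thresholds based on first moments go back to Donoho and Tanner [5] and were obtained for convex hulls of random walks by Kabluchko and Marynych [8]. For $k=0$ the probability in question is itself distribution-free [11]. Further limit theorems for generalized Lah distributions appear in [7], and recovery of a fixed monotone signal is studied in [16]. Our example borrows an idea of Kabluchko and Tarasov [10], who use increments of widely separated sizes to reduce absorption probabilities to records and Wendel's formula.

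Section 2 collects facts on faces and on the $r$-Lah distribution. Section 3 contains two inequalities for random subspaces. The threshold results are stated and proved in Section 4, and Section 5 translates them to compressed sensing.

## 2. Faces of the cone and the $r$-Lah distribution

All asymptotic notation refers to (1.1). We write
$$\psi(x):=x\log x-x+1,\qquad \lambda_m:=1+\tfrac12+\dots+\tfrac1m .$$
Matrices carry the Hilbert–Schmidt norm. For $I\subseteq\{1,\dots,n\}$ let
$$T_I:=\{h\in\mathbb R^n:\ h_i\ge h_{i+1}\text{ for all }i\notin I\},\qquad h_{n+1}:=0 .$$

**Lemma 2.1.** *Let $G$ be the matrix with columns $\xi_1,\dots,\xi_n$ and let $|I|=k<d\le n$. Almost surely, the following are equivalent:*

(a) *$\operatorname{pos}\{S_i:i\in I\}$ is a face of $C_n^B$;*

(b) *some $u\in\mathbb R^d$ satisfies $\langle u,S_i\rangle=0$ for $i\in I$ and $\langle u,S_i\rangle>0$ for $i\notin I$;*

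(c) *$\ker G\cap T_I=\{0\}$.*

*Proof.* Almost surely any $d$ of the $S_i$ are linearly independent, which gives (a)$\Leftrightarrow$(b). Since $Gh=\sum_i(h_i-h_{i+1})S_i$, the equivalence (b)$\Leftrightarrow$(c) is Motzkin's theorem of the alternative. $\square$

In this case we say that $I$ *spans a face*. The cone is $k$-neighbourly exactly when every $k$-set spans a face.

We need two facts about the $r$-Lah variable $\operatorname{Lah}(n,k)_{1/2}$, both valid for $k=0$ as well. By [9, Section 4],
$$\mathbb E\Big[\tbinom nk-f_k(C_n^B)\Big]=2\tbinom nk\,\mathbb P\big[\operatorname{Lah}(n,k)_{1/2}\in\{d+1,d+3,\dots\}\big]. \tag{2.1}$$
By [9, Theorem 3.22], if $j$ is an integer with $j/\log n\to(k+\frac12)x>0$, then
$$\mathbb P[\operatorname{Lah}(n,k)_{1/2}=j]=n^{-(k+1/2)\psi(x)+o(1)}. \tag{2.2}$$
For $x>1$ the same formula holds for the event $\{\operatorname{Lah}(n,k)_{1/2}\ge j\}$.

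**Proposition 2.2 (First moment).** *The expectation in (2.1) tends to $\infty$ if $k+\frac12<c<c_k^*$, and to $0$ if $c>c_k^*$. In the latter case $C_n^B$ is $k$-neighbourly with probability tending to $1$.*

*Proof.* For $c>k+\frac12$, the expectation is $n^{\gamma+o(1)}$ with
$$\gamma=k-(k+\tfrac12)\,\psi\Big(\frac{c}{k+1/2}\Big)=\min_{x>1}\Big(kx+\frac{x-1}2-c\log x\Big).$$
This number has the sign of $c_k^*-c$. The last claim is Markov's inequality. $\square$

The variable $\operatorname{Lah}(m,0)_{1/2}$ has generating function $\prod_{i\le m}(1+\frac{x-1}{2i})$. Let $Y_{m,s}$ be a sum of $2s$ independent copies of it. This is a sum of independent Bernoulli variables with mean $s\lambda_m$, so Chernoff's bound gives
$$\mathbb P[Y_{m,s}=y]\le\exp\big\{-s\lambda_m\,\psi\big(y/(s\lambda_m)\big)\big\}. \tag{2.3}$$
The same bound holds for the tail beyond $y$. For fixed $s$ and $m\to\infty$, (2.3) is an equality up to a factor $m^{o(1)}$, uniformly for $y/\lambda_m$ in compact subsets of $(0,\infty)$. To see this, split $y$ into $2s$ almost equal parts and use (2.2).

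## 3. Properties of random subspaces

Let $W_y$ denote the linear span of the first $y$ terms of an i.i.d. standard Gaussian sequence in $\mathbb R^d$.

### 3.1. A hypercontractive inequality

Let $\Theta$ be a uniformly distributed $j\times l$ matrix with orthonormal rows, where $j<l$. By [4, Lemma 2.2], for every unit vector $v$ and every $z>1$,
$$\mathbb P\big[\|\Theta v\|^2\ge zj/l\big]\le\exp\{-\tfrac j2(z-1-\log z)\}. \tag{3.1}$$

The next lemma is an analogue of Gaussian hypercontractivity (for $\sigma>1$) and of its reverse form due to Borell [2] (for $\sigma<0$). Its proof adapts the martingale argument of Neveu [15]. A related sampling theorem for subsets of the sphere is due to Klartag and Regev [13].

**Lemma 3.1.** *Let $\theta>0$ and $0<\rho_0<\rho$ satisfy*
$$\mathbb P[\|\Theta v\|^2>\rho_0]\le\theta(\rho-\rho_0) \tag{3.2}$$
*for unit vectors $v$. Let $a>0$ be such that $\sigma:=1+\frac{1-a}{a\rho}\notin[0,1]$. Let $\Gamma$ be a standard Gaussian matrix with $l$ rows, independent of $\Theta$. Then, for every Borel set $B$, the variable $F:=\mathbb P[\Theta\Gamma\in B\mid\Gamma]$ satisfies*
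$$\mathbb E(F+\theta)^\sigma\le\big((\mathbb EF)^a+\theta\big)^\sigma .$$

*Proof.* Put $f=\max\{\mathbf 1_B,\varepsilon\}$ with $\varepsilon\in(0,1)$. Let $(\Gamma_t)_{t\le1}$ be a matrix Brownian motion with $\Gamma_1=\Gamma$. For fixed $\Theta$, the martingale $X_t^\Theta=\mathbb E[f(\Theta\Gamma)\mid\Gamma_t]$ takes values in $[\varepsilon,1]$ and is a smooth function of $(t,\Theta\Gamma_t)$ for $t<1$. If $\Delta=\Delta_t^\Theta$ is the spatial gradient of the logarithm of this function, then
$$dX_t^\Theta=X_t^\Theta\,\langle\Theta^{\mathsf T}\Delta,d\Gamma_t\rangle,\qquad\|\Theta^{\mathsf T}\Delta\|=\|\Delta\| .$$

Let $Z_t=\theta+\mathbb E_\Theta(X_t^\Theta)^a$. Let $\nu$ be the measure with density $(X_t^\Theta)^a/Z_t$ with respect to the law of $\Theta$. Since $a-1=-(\sigma-1)a\rho$, Itô's formula shows that $Z_t^\sigma$ has drift
$$\frac{\sigma(\sigma-1)a^2}2\,Z_t^\sigma\Big(\Big\|\int\Theta^{\mathsf T}\Delta\,d\nu\Big\|^2-\rho\int\|\Delta\|^2d\nu\Big). \tag{3.3}$$

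The measure $\nu$ has mass at most $1$ and density at most $1/\theta$. Hence (3.2) gives $\int\|\Theta v\|^2d\nu\le\rho\|v\|^2$ for all $v$. Applying this to the columns of any matrix $Q$ of norm $1$, we get
$$\Big(\int\langle\Delta,\Theta Q\rangle\,d\nu\Big)^2\le\int\|\Delta\|^2d\nu\int\|\Theta Q\|^2d\nu\le\rho\int\|\Delta\|^2d\nu .$$
As $\sigma(\sigma-1)>0$, the drift (3.3) is non-positive. Therefore $\mathbb EZ_t^\sigma\le Z_0^\sigma$. Let $t\uparrow1$ and then $\varepsilon\downarrow0$, using bounded convergence. $\square$

**Corollary 3.2.** *Fix $\eta,C,\varepsilon>0$ and $t\in(0,1)$. Let $y_1,y,b$ depend on $d$, with $y\ge\eta\log n$, $y_1/y\to t$ and $b\ge n^{-C}$. If $\mathcal A,\mathcal B$ are Borel sets of subspaces and $\mathbb P[W_{y_1}\in\mathcal B]\le b$, then*
$$\mathbb P[W_y\in\mathcal A,\ W_{y_1}\in\mathcal B]\le\varepsilon\,\mathbb P[W_y\in\mathcal A]+b^{1/t}n^{o(1)} .$$

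*Proof.* We may assume $b\le1$. Take $\Gamma$ of size $y\times d$ and $\Theta$ of size $y_1\times y$. The row spaces of $\Gamma$ and $\Theta\Gamma$ have the joint law of $W_y$ and $W_{y_1}$. Let $F$ be the conditional probability, given $\Gamma$, that the second one belongs to $\mathcal B$. The left-hand side is at most $\varepsilon\,\mathbb P[W_y\in\mathcal A]+\mathbb P[F>\varepsilon]$.

Fix $\rho>\rho_0>t$. By (3.1), condition (3.2) holds for large $d$ with $\theta=b^a$, provided $a\in(0,1)$ is a sufficiently small constant. Lemma 3.1 gives $\mathbb P[F>\varepsilon]\le(2/\varepsilon)^\sigma b^{a\sigma}$. Finally, $a\sigma=a+(1-a)/\rho$ can be made arbitrarily close to $1/t$. $\square$

### 3.2. Comparison of cones with subspaces

The following lemma extends Zaslavsky's deletion–restriction count [18] to convex functions. Its equality case is a form of the known link between Weyl chambers and absorption probabilities [11].

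**Lemma 3.3.** *Let $D'$ be a random polyhedron in $\mathbb R^d$, and put $q(C):=\mathbb P[C\cap D'\ne\emptyset]$ for deterministic cones $C$. Let $K$ be the positive hull of $2s$ independent standard Gaussian walks with $m$ steps each. Let $Y\sim Y_{m,s}$ be independent of $(W_y)$. Then, for every convex $\varphi:\mathbb R\to\mathbb R$,*
$$\mathbb E\,\varphi(q(K))\le\mathbb E\,\varphi(q(W_Y)),$$
*with equality if $\varphi$ is affine.*

*Proof.* Let $\Gamma$ be a standard Gaussian $d\times2sm$ matrix, and put $\Phi(C)=\mathbb E\varphi(q(\Gamma C))$ for polyhedral cones $C\subseteq\mathbb R^{2sm}$. Suppose a hyperplane $H$ cuts $C$ into closed halves $C^\pm$. A convex set meets both halves if and only if it meets $C\cap H$. Hence
$$q(\Gamma C^+)+q(\Gamma C^-)=q(\Gamma C)+q(\Gamma(C\cap H)).$$
Both terms on the left lie between the two terms on the right. By convexity,
$$\Phi(C^+)+\Phi(C^-)\le\Phi(C)+\Phi(C\cap H). \tag{3.4}$$

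Let $\mathcal H$ be an arrangement of linear hyperplanes in a subspace of $\mathbb R^{2sm}$. Let $a_y(\mathcal H)$ be the absolute value of the coefficient of degree $y$ in its characteristic polynomial. We claim that
$$\sum_{C\text{ chamber of }\mathcal H}\Phi(C)\le\sum_ya_y(\mathcal H)\,\mathbb E\varphi(q(W_y)).$$
For the empty arrangement this is an equality. Otherwise pick $H\in\mathcal H$. The chambers of $\mathcal H\setminus\{H\}$ cut by $H$ correspond bijectively to the chambers of the restriction $\mathcal H^H$. Also, $a_y(\mathcal H)=a_y(\mathcal H\setminus\{H\})+a_y(\mathcal H^H)$. So the claim follows from (3.4) by induction.

Now take the product of $2s$ reflection arrangements of type $B_m$. Its $(2^mm!)^{2s}$ chambers are congruent, and the image of each under $\Gamma$ has the law of $K$. Moreover, $\sum_ya_yx^y=\prod_{i\le m}(x+2i-1)^{2s}$. Dividing by the number of chambers proves the inequality. For affine $\varphi$, apply it to $\pm\varphi$. $\square$

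## 4. Threshold phenomena for neighbourliness

**Theorem 4.1 (Gaussian increments).** *For every $k\ge1$ there is $\varepsilon_k>0$ such that, for standard Gaussian increments and under (1.1),*
$$\lim_{d\to\infty}\mathbb P\Big[f_k(C_n^B)=\tbinom nk\Big]=\begin{cases}0,&\text{if } c\le ek+\max\{0.65,\ \frac{e-1}2-\frac2k\},\\[2pt]1,&\text{if } c>c_k^*-\varepsilon_k.\end{cases}$$

**Theorem 4.2 (A scale mixture).** *Let $g_i$ be standard Gaussian in $\mathbb R^d$ and $V_i$ uniform on $[0,1]$, all independent. There are numbers $M=M(d)>1$ such that, for the increments $\xi_i=M^{V_i}g_i$, for every fixed $k\ge1$ and under (1.1),*
$$\lim_{d\to\infty}\mathbb P\Big[f_k(C_n^B)=\tbinom nk\Big]=1\qquad\text{if } c>ek+\log\frac{1+e}2 .$$

Together with Proposition 2.2, these theorems give the following.

**Corollary 4.3.** *Fix $k\ge1$ and assume (1.1).*

(a) *If $ek+0.621\le c\le ek+0.65$, the probability of $k$-neighbourliness tends to $0$ for one sequence of rotation-invariant, absolutely continuous laws and to $1$ for another.*

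(b) *Let $\bar c_k$ be the smallest number such that this probability tends to $1$ for all $c>\bar c_k$ and all sequences of symmetric, absolutely continuous laws. Then*
$$ek+\frac{e-1}2-\frac2k\ \le\ \bar c_k\ \le\ c_k^*\ \le\ ek+\frac{e-1}2 .$$

### 4.1. The scale mixture

*Proof of Theorem 4.2.* A set $I=\{i_1<\dots<i_k\}$ cuts $\{1,\dots,n\}$ into the blocks $E_b=(i_{b-1},i_b]$, $1\le b\le k+1$, where $i_0=0$ and $i_{k+1}=n$. For $b\le k$, let $m_b$ be the position of the largest $V_i$ in $E_b$. Call an index $i\notin\{m_1,\dots,m_k\}$ a *left record* if $V_i$ exceeds all earlier values in its block. Call it a *right record* if $i\le i_k$ and $V_i$ exceeds all later values in its block. No index is both.

Say that $I$ is *feasible* if some $u$ orthogonal to $g_{m_1},\dots,g_{m_k}$ has $\langle u,g_i\rangle>0$ at all left records and $\langle u,g_i\rangle<0$ at all right records.

Fix $n,d$ and a realization of the $V_i,g_i$. We first show that, almost surely, a feasible $I$ spans a face for all large $M$. As $M\to\infty$, the vectors $M^{-V_{m_b}}(S_{i_b}-S_{i_{b-1}})$ converge to the linearly independent vectors $g_{m_b}$. Hence the projection $u_M$ of $u$ onto $\{S_i:i\in I\}^\perp$ converges to $u$. For $l\in E_b\setminus I$ we have
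$$\langle u_M,S_l\rangle=\sum_{i_{b-1}<i\le l}M^{V_i}\langle u_M,g_i\rangle,\qquad\text{and also}\qquad\langle u_M,S_l\rangle=-\sum_{l<i\le i_b}M^{V_i}\langle u_M,g_i\rangle\ \text{ if }b\le k .$$
If $b=k+1$ or $l<m_b$, the first sum is dominated by a left record. Otherwise the second is dominated by a right record. In both cases $\langle u_M,S_l\rangle>0$ for large $M$, as required in Lemma 2.1(b).

We can therefore choose $M(d)$ so that, for all $k<d\le n\le e^d$, every feasible $k$-set spans a face outside an event of probability $1/d$. Since $c>1$, it remains to show that all $k$-sets are feasible with probability tending to $1$.

Put $y=(1+e)/2$, and let $\nu_I$ be the total number of left and right records. Given $V=(V_i)$ and the $g_{m_b}$, feasibility means that $\nu_I$ independent Gaussian vectors in dimension $d-k$ lie in an open half-space. Wendel's formula [17] and Markov's inequality give
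$$\mathbb P[I\text{ infeasible}\mid V]\le\mathbb P[\operatorname{Bin}(\nu_I,\tfrac12)\ge d-k\mid V]\le e^{k-d}y^{\nu_I}.$$

The left records in $E_1$ are records of the whole sequence $V_1,\dots,V_n$. The number $\mathcal R$ of the latter does not depend on $I$, and $\mathcal R/\log n\to1$ in probability. Write $\nu_I\le\mathcal R+\nu_I'$, where $\nu_I'$ counts all other left and right records.

Insert the values of a block in decreasing order. The $i$-th takes each of $i$ relative positions with probability $1/i$, independently for different $i$. It can be a record only if it is placed at an end. Since $\nu_I'$ involves $2k$ ends of blocks,
$$\mathbb E\,y^{\nu_I'}\le\exp\{2k(y-1)\lambda_n\}\le(en)^{k(e-1)}.$$
Consequently, for every $\delta>0$, the probability that some $I$ is infeasible is at most
$$\mathbb P[\mathcal R>(1+\delta)\log n]+n^ke^{k-d}y^{(1+\delta)\log n}(en)^{k(e-1)}=o(1)+n^{ek+(1+\delta)\log y-c+o(1)} .$$
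This tends to $0$ if $\delta$ is small. $\square$

### 4.2. Missing faces of the Gaussian cone

We shall condition on the first half of the walk and look for $I$ in the second half. The search uses a truncated second moment over finitely many scales, a method familiar from branching random walks; see [12].

Fix an integer $p\ge2$ and put
$$N:=kp,\qquad R:=\lfloor n^{1/(p+2k+3)}\rfloor,\qquad m:=\lfloor R/(\log n)^4\rfloor .$$
Then $\lambda_m\sim\log R$. Let $K_1,\dots,K_N$ be independent cones, each the positive hull of two independent standard Gaussian walks with $m$ steps. For a deterministic polytope $D\subset\mathbb R^d$ and $J\subseteq\{1,\dots,N\}$ define
$$A:=\{D\cap(K_1+\dots+K_N)\ne\emptyset\},\qquad\pi=\pi(D):=\mathbb P[A],\qquad q_J:=\mathbb P[A\mid K_i,\ i\in J].$$
By the equality case of Lemma 3.3,
$$\pi=\sum_y\mathbb P[Y_{m,N}=y]\,w_y,\qquad w_y:=\mathbb P[W_y\cap D\ne\emptyset]. \tag{4.1}$$

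**Lemma 4.4.** *Let $A^*$ be the event that $A$ occurs and $q_J\le2\pi R^{|J|+1}$ for all $J$. Then $\mathbb P[A^*]=(1-o(1))\pi$, uniformly over all $D$ with $\pi\ge R^{-N}$.*

*Proof.* Fix $J$ and put $\vartheta=\pi R^{|J|+1}$ and $t=|J|/N$. We show that $\mathbb P[A,\,q_J>2\vartheta]=o(\pi)$. This probability vanishes if $t\in\{0,1\}$, so let $0<t<1$.

Define $q$ as in Lemma 3.3 with $D'=D-\sum_{i\notin J}K_i$, so that $q_J=q(\sum_{i\in J}K_i)$. Let $Y_1\sim Y_{m,|J|}$ and $Y_2\sim Y_{m,N-|J|}$ be independent of each other and of $(W_y)$, and put $Y=Y_1+Y_2$. Let $\mathcal B$ be the set of subspaces $W$ with $q(W)>\vartheta$.

By the equality case of Lemma 3.3, $q(W)$ is the probability that $W$, enlarged by $Y_2$ independent Gaussian vectors, meets $D$. The inequality in that lemma then gives
$$\mathbb P[A,\,q_J>2\vartheta]\le2\,\mathbb E(q_J-\vartheta)_+\le2\,\mathbb E(q(W_{Y_1})-\vartheta)_+\le2\,\mathbb P[W_Y\cap D\ne\emptyset,\ W_{Y_1}\in\mathcal B]. \tag{4.2}$$
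By Markov's inequality, $\mathbb P[W_{Y_1}\in\mathcal B]\le\pi/\vartheta=R^{-|J|-1}$.

Write $\lambda=N\lambda_m=\mathbb EY$. Each of the following three events contributes $o(\pi)$ to the last probability in (4.2).

- The event $Y<\lambda/2$ does so because it has probability $o(1)$ and $w_y$ in (4.1) is nondecreasing.
- The event $Y>3\lambda$ has probability at most $e^{-\lambda\psi(3)}=o(R^{-N})$, since $\psi(3)>1$.
- The third event is $Y\in[\lambda/2,3\lambda]$ and $|Y_1-tY|>\delta\lambda$. By (2.3), its converse and the strict convexity of $\psi$, we have $\mathbb P[|Y_1-ty|>\delta\lambda\mid Y=y]\to0$ uniformly for $y$ in this interval. This holds for each fixed $\delta>0$, and hence for some sequence $\delta=\delta(d)\to0$.

Consider any remaining value $(y_1,y)$ of $(Y_1,Y)$. By (2.3) and its converse, $\mathbb P[Y_1=y_1]=\mathbb P[Y=y]^t\,n^{o(1)}$. Apply Corollary 3.2 with $b=R^{-|J|-1}/\mathbb P[Y_1=y_1]\ge n^{-k}$. It gives, uniformly,
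$$\mathbb P[W_y\cap D\ne\emptyset,\ W_{y_1}\in\mathcal B]\le\varepsilon w_y+\frac{R^{-N-1}n^{o(1)}}{\mathbb P[Y=y]} .$$
There are $O(\log n)$ values of $y$. So the remaining pairs contribute at most $\varepsilon\pi+R^{-N-1}n^{o(1)}=(\varepsilon+o(1))\pi$, and $\varepsilon>0$ is arbitrary. $\square$

The next lemma lets us treat different scales of one walk as independent.

**Lemma 4.5.** *Let $\mu_0=\mathcal N(0,\mathrm{Id})$ and $\mu_1=\mathcal N(0,\mathrm{Id}+E)$, where $\|E\|=o(1/\log n)$. For large $d$ and all Borel sets $B$ we have $\mu_1(B)\le2\mu_0(B)^{1-1/\log n}$, and the same with $\mu_0,\mu_1$ interchanged.*

*Proof.* Let $\epsilon_i$ be the eigenvalues of $E$. For $s=\log n$ and $s=1-\log n$,
$$\int\Big(\frac{d\mu_1}{d\mu_0}\Big)^sd\mu_0=\prod_i(1+\epsilon_i)^{(1-s)/2}\big(1-(s-1)\epsilon_i\big)^{-1/2}=e^{O(s^2\|E\|^2)}\to1 .$$
Now use Hölder's inequality. $\square$

**Lemma 4.6.** *There is $c_0=c_0(k,p)>0$ with the following property for large $d$. Let $\pi(D)\ge R^{-N}$, and let $(S_l)$ be a standard Gaussian walk with $3kR^p$ steps. With probability at least $c_0R^{-2k-1}$, there is a $k$-set $I\subseteq\{1,\dots,3kR^p\}$ such that*
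$$D\cap\operatorname{pos}\{S_l-S_i:\ i\in I,\ 0\le l\le3kR^p\}\ne\emptyset .$$

*Proof.* Consider the $R^N$ sets $I=\{i_1,\dots,i_k\}$ with $(3b-2)R^p<i_b\le(3b-1)R^p$. Associate with $I$ the $N$ cones
$$K_{b,s}(I):=\operatorname{pos}\{S_{i_b\pm lR^s}-S_{i_b}:\ 1\le l\le m\},\qquad1\le b\le k,\quad0\le s<p .$$
Identify the pairs $(b,s)$ with $1,\dots,N$. Let $A_I^*$ be the event that these cones satisfy the condition defining $A^*$, and let $\Sigma$ count the sets $I$ for which $A_I^*$ occurs. It suffices to bound $\mathbb P[\Sigma>0]$ from below.

*First moment.* Each $K_{b,s}(I)$ is generated by two walks whose increments, divided by $R^{s/2}$, are standard Gaussian. The only correlations are between the first increment of a walk and the increments of finer walks on the same side of the same $i_b$. Each such correlation is at most $R^{-1/2}$. The joint covariance is thus $\mathrm{Id}+E$ with
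$$\|E\|^2=O(dm/R)=O((\log n)^{-3}). \tag{4.3}$$
Since $\pi\ge n^{-k}$, Lemmas 4.4 and 4.5 show that $\mathbb P[A_I^*]$ lies between two positive constant multiples of $\pi$.

*Second moment.* Fix $I$. The event $A_I^*$ depends on the walk only at the times in $\mathcal O=\{i_b\pm lR^s: b\le k,\ s<p,\ 0\le l\le m\}$, and $|\mathcal O|\le R$ for large $d$.

For a second set $I'$, let $s_b$ be the largest $s\in\{1,\dots,p-1\}$ with $\operatorname{dist}(i_b',\mathcal O)\ge R^s$. Put $s_b=0$ if there is none. At most $2R^{s_b+2}$ positions $i_b'$ have a given value $s_b$. Let $J=\{(b,s):s\ge s_b\}$, so that $|J|=N-\sum_bs_b$.

Call $(i_b'-R^{s_b},i_b']$ and $(i_b',i_b'+R^{s_b}]$ the *windows*, and consider two families of Gaussian vectors:

1. the single increments outside the windows, together with the normalized sums over the $2k$ windows;
2. the normalized increments of the walks that generate $K_{b,s}(I')$ for $(b,s)\notin J$.

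The first family consists of independent vectors. It determines $A_I^*$ and the cones $K_{b,s}(I')$ with $(b,s)\in J$, because none of the times involved lies strictly between the endpoints of a window.

The joint covariance of the two families again satisfies (4.3). If it were the identity, the definition of $A^*$ would bound the conditional probability of $A_{I'}^*$, given the first family, by $2\pi R^{|J|+1}$. Lemma 4.5 and $\pi\ge n^{-k}$ therefore yield
$$\mathbb P[A_I^*\cap A_{I'}^*]=O\big(\pi^2R^{N+1-\sum_bs_b}\big).$$
Summing over $I'$ and $I$ gives $\mathbb E\Sigma^2=O(R^{2N+2k+1}\pi^2)$. The claim follows from $\mathbb P[\Sigma>0]\ge(\mathbb E\Sigma)^2/\mathbb E\Sigma^2$. $\square$

We now take $D$ from the first half of the walk. The reverse case of Lemma 3.1 controls its typical shape.

**Proposition 4.7.** *Let $\beta>1/2$, $x>1$ and $\rho\in(0,1)$. Assume (1.1) with $c=\beta+kx$. Suppose that $z:=\rho c/\beta>1$ and*
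$$\frac{\psi(2\beta)}{2(1-\rho)}<\min\Big\{\frac\beta2(z-1-\log z),\ k(1-\psi(x))\Big\}. \tag{4.4}$$
*Then, for standard Gaussian increments, the probability that $C_n^B$ is $k$-neighbourly tends to $0$.*

*Proof.* Choose $\rho'\in(\rho,1)$, $a>1/(1-\rho')$ and $\phi$ such that $a\psi(2\beta)/2<\phi$ and $\phi$ is smaller than the minimum in (4.4). Put
$$n_0=\lfloor n/2\rfloor,\qquad D=-\operatorname{conv}\{S_1,\dots,S_{n_0}\},\qquad j=\lceil\beta\log n\rceil .$$
Let $\Theta$ have size $j\times d$ and be independent of the walk. Set
$$F:=\mathbb P[0\in\Theta D\mid\xi_1,\dots,\xi_{n_0}].$$
Since $\ker\Theta$ has the law of $W_{d-j}$, we have $F=w_{d-j}$ in the notation of (4.1). The sequence $(\Theta S_i)$ is a Gaussian walk in $\mathbb R^j$. Thus (2.1) and (2.2) with $k=0$ give $\mathbb EF\ge n^{-\psi(2\beta)/2+o(1)}$.

Put $\theta=n^{-\phi}$. By (3.1), $\mathbb P[\|\Theta v\|^2>\rho]=o(\theta)$. So Lemma 3.1 applies with $(\rho,\rho')$ in place of $(\rho_0,\rho)$. Our choice of $a$ makes $\sigma$ negative, and hence
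$$\mathbb P[F\le\theta]\le(2\theta)^{|\sigma|}\,\mathbb E(F+\theta)^\sigma\le\Big(\frac{2\theta}{(\mathbb EF)^a}\Big)^{|\sigma|}\to0 .$$

Let $\alpha=p/(p+2k+3)$, so that $R^N=n^{k\alpha+o(1)}$. On the event $F>\theta$, formula (4.1) and the converse of (2.3) give
$$\pi(D)\ge\theta\,\mathbb P[Y_{m,N}=d-j]=n^{-\phi-k\alpha\psi(x/\alpha)+o(1)} .$$
We have $\phi+k\psi(x)<k$, and $\alpha\to1$ as $p\to\infty$. So we can fix $p$ such that $\pi(D)\ge R^{-N}$ on this event for all large $d$.

Condition on such a first half. The second half contains $R^{2k+2}$ disjoint stretches of $3kR^p$ steps, and their increments are independent. With probability at least $1-e^{-c_0R}$, one of them contains a set $I$ as in Lemma 4.6.

Suppose this $I$ spanned a face, and take $u$ from Lemma 2.1(b). Then $\langle u,S_l-S_i\rangle\ge0$ for all $l$ and all $i\in I$. On the other hand, $\langle u,\cdot\rangle<0$ on $D$, since $\min I>n_0$. This contradicts the choice of $I$. $\square$

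*Proof of Theorem 4.1, first case.* A missing face remains missing when steps are added to the walk. It therefore suffices to treat the largest value of $c$ in the statement. We use the estimate
$$1-\psi(x)=\int_x^e\log t\,dt\ge(e-x)\log x,\qquad 1<x<e .$$

For $k\le9$ the largest value is $c=ek+0.65$. Take $\beta=3/4$, $x=e-\frac1{10k}$ and $\rho=0.43$. The left-hand side of (4.4) is $\psi(3/2)/1.14<0.095$. Since $z\ge1.93$, the first term of the minimum exceeds $0.1$. The second is at least $0.1\log2.618>0.096$.

For $k\ge10$ the largest value is $c=ek+\frac{e-1}2-\frac2k$. Take $\beta=e/2$, $\rho=2/k$ and $x=e-s/k$, where $s=\frac12+\frac2k\le0.7$. The left-hand side of (4.4) is
$$\frac12+\frac1{k-2}\le\frac12+\frac{1.25}k<1 .$$
Since $z\ge4$, the first term of the minimum is at least $\frac e4(3-\log4)>1$. The second is at least
$$s\log x\ge s-\frac{s^2}{ek-s}\ge\frac12+\frac{1.8}k .$$
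In both cases Proposition 4.7 applies. $\square$

### 4.3. The Gaussian cone beyond the first moment

We show that, near $c_k^*$, the first moment is carried by walks with an atypical start. Fix $x>1$ and put $\tau=1-x^{-2}$. For a polyhedral cone $T\subseteq\mathbb R^n$, let $\Pi_T$ be the metric projection and let $Z(T)=\sum_j\upsilon_j(T)x^j$ be the generating function of its conic intrinsic volumes. We use three known facts.

First, for a standard Gaussian vector $g$, the law of $\|\Pi_Tg\|^2$ is the mixture of the laws $\chi_j^2$ with weights $\upsilon_j(T)$; see [14]. Hence
$$Z(T)=\mathbb E\exp\{\tfrac\tau2\|\Pi_Tg\|^2\}. \tag{4.5}$$

Second, if $T$ is not a subspace and $G$ is a standard Gaussian $d\times n$ matrix, the conic Crofton formula (see [1]) gives
$$\mathbb P[\ker G\cap T\ne\{0\}]=2\big(\upsilon_{d+1}(T)+\upsilon_{d+3}(T)+\dots\big)\le2x^{-d}Z(T). \tag{4.6}$$

Third, $Z$ is multiplicative under orthogonal products. For Weyl chambers of types $A$ and $B$ in $\mathbb R^l$ it equals $\prod_{i\le l}(1+\frac{x-1}i)$ and $\prod_{i\le l}(1+\frac{x-1}{2i})$, respectively [11]. The cone $T_I$ is a product of $k$ chambers of type $A$ and one of type $B$, so
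$$Z(T_I)\le(en)^{(k+1/2)(x-1)}. \tag{4.7}$$

Write $\mathbb E_T$ for expectation when $g$ has density proportional to $e^{-U}$, where
$$U(g)=\tfrac12\|g\|^2-\tfrac\tau2\|\Pi_Tg\|^2=\tfrac1{2x^2}\|g\|^2+\tfrac\tau2\operatorname{dist}(g,T)^2 . \tag{4.8}$$
The functions $\|\Pi_Tg\|^2$ and $\operatorname{dist}(g,T)^2$ are convex and continuously differentiable.

**Lemma 4.8.** *Let $v$ be a unit vector and $\mu=\mathbb E_T\langle g,v\rangle$. Let $\Lambda$ be the linear map that fixes $v^\perp$ and multiplies $v$ by $\sqrt{1+\kappa}$. If $\kappa>0$ is sufficiently small in terms of $x$ alone, then*
$$Z(\Lambda T)\le2\,Z(T)\exp\{-\kappa\mu^2/(2x^2)\}.$$

*Proof.* Put $u=\mu/\tau$ and $\zeta=\langle g,v\rangle$. Since $\|\Lambda h\|^2\ge\|h\|^2+2\kappa u\langle h,v\rangle-\kappa u^2$,
$$\|\Pi_{\Lambda T}g\|^2=\sup_{h\in T}\big(2\langle g,\Lambda h\rangle-\|\Lambda h\|^2\big)\le\kappa u^2+\|\Pi_T(\Lambda g-\kappa uv)\|^2 .$$
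The density of $\Lambda g-\kappa uv$ with respect to the standard Gaussian law is
$$(1+\kappa)^{-1/2}\exp\Big\{\frac{\kappa(\zeta-u)^2}{2(1+\kappa)}-\frac{\kappa u^2}2\Big\}.$$
Hence (4.5) gives
$$Z(\Lambda T)\le Z(T)\,e^{-\kappa(1-\tau)u^2/2}\ \mathbb E_T\,e^{\kappa(\zeta-u)^2/2}.$$
Inserting $(\zeta-u)^2\le(1+\tau)(1-\tau)^2u^2+(1+1/\tau)(\zeta-\mu)^2$, we obtain
$$Z(\Lambda T)\le Z(T)\,e^{-\kappa\mu^2/(2x^2)}\ \mathbb E_T\,e^{\kappa(1+1/\tau)(\zeta-\mu)^2/2}.$$
By (4.8), $U-\|g\|^2/(2x^2)$ is convex. The Brascamp–Lieb inequality [3] therefore bounds the variance of $\zeta$ by $x^2$, also after any linear tilt of $U$. It follows that $\mathbb E_Te^{s(\zeta-\mu)}\le e^{s^2x^2/2}$ for all real $s$. So the last expectation is at most $2$ for small $\kappa$. $\square$

**Lemma 4.9.** *There are $\eta=\eta(x)>0$ and, for large $n$, a unit vector $v\in\mathbb R^n$ such that $(\mathbb E_{T_I}\langle g,v\rangle)^2\ge2x^2\eta\log n$ whenever $\min I\ge\sqrt n$.*

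*Proof.* Write $T=T_I$, and let $\mathbf 1_t\in T$ be the indicator vector of $\{1,\dots,t\}$. Put
$$s_t=\langle g,\mathbf 1_t\rangle,\qquad\delta_t=\langle\Pi_Tg-g,\mathbf 1_t\rangle .$$
Then $\delta_t\ge0$, because $g-\Pi_Tg$ lies in the polar cone. Integration by parts gives $\mathbb E_T\nabla U=0$, that is, $\mathbb E_Tg=\tau\,\mathbb E_T\Pi_Tg$. Hence $\mathbb E_Ts_t=(x^2-1)\mathbb E_T\delta_t\ge0$ for all $t$.

Let $2t\le\sqrt n$. The first $2t$ coordinates of $\Pi_Tg$ are nonincreasing, so $w:=s_{2t}-2s_t\le2\delta_t$. Therefore
$$\mathbb E_T|w|=2\,\mathbb E_Tw_+-\mathbb E_Tw\le4\,\mathbb E_T\delta_t+2\,\mathbb E_Ts_t=\Big(2+\frac4{x^2-1}\Big)\mathbb E_Ts_t .$$

By (4.8), $U-\frac12\|g\|^2$ is concave. On any line, $U$ thus exceeds its minimum by at most half the squared distance to the minimizer. So conditional densities on lines, and hence one-dimensional marginal densities, are at most $(2\pi)^{-1/2}<1/2$. As $w$ is a linear functional of norm $\sqrt{2t}$, we get $\mathbb E_T|w|\ge\sqrt{t/2}$. Consequently $\mathbb E_Ts_t\ge c_1\sqrt t$ with $c_1=c_1(x)>0$.

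Let $v_0=\sum t^{-1/2}\mathbf 1_t$, summed over the powers of two with $2t\le\sqrt n$. The number $\ell$ of terms is of order $\log n$. We have $\|v_0\|^2=\sum_{i,i'<\ell}2^{-|i-i'|/2}\le6\ell$ and $\mathbb E_T\langle g,v_0\rangle\ge c_1\ell$. Take $v=v_0/\|v_0\|$. $\square$

*Proof of Theorem 4.1, second case.* By Proposition 2.2 we may assume $c\le c_k^*$. Let $x$ be a minimizer in the definition of $c_k^*$. Take $v,\eta$ from Lemma 4.9, and fix $\kappa<\min\{1,\eta/c_k^*\}$ small enough for Lemma 4.8.

The event $\Omega=\{\|Gv\|^2\ge(1-\kappa^2)d\}$ does not depend on $I$, and its probability tends to $1$. On $\Omega$, the density of the law of $G$ with respect to the law of $G\Lambda$ is
$$(1+\kappa)^{d/2}\exp\Big\{-\frac{\kappa\|Gv\|^2}{2(1+\kappa)}\Big\}\le e^{\kappa^2d/2}.$$
For $\min I\ge\sqrt n$, inequality (4.6) and the two lemmas give
$$\mathbb P[\Omega,\ \ker G\cap T_I\ne\{0\}]\le e^{\kappa^2d/2}\,\mathbb P[\ker G\cap\Lambda T_I\ne\{0\}]\le n^{-\kappa\eta/2+o(1)}x^{-d}Z(T_I).$$
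There are at most $n^{k-1/2}$ other sets $I$, and for them we use (4.6) directly. By Lemma 2.1 and (4.7),
$$\mathbb P\Big[f_k(C_n^B)<\tbinom nk\Big]\le o(1)+\big(n^{-1/2}+n^{-\kappa\eta/2}\big)\,n^{(c_k^*-c)\log x+o(1)} .$$
This proves the claim with $\varepsilon_k=\min\{1,\kappa\eta\}/(2\log x)$. $\square$

**Remark 4.10.** We have not shown that the Gaussian transition occurs at a single value of $c$, nor decided whether $\bar c_k=c_k^*$. Theorem 4.2 gives only a sufficient condition, and its proof gives no explicit value of $M(d)$.

## 5. Application to uniform recovery of monotone signals

Let $B^{(n)}=\{x\in\mathbb R^n:x_1\ge\dots\ge x_n\ge0\}$. A *jump* of $x\in B^{(n)}$ is an index $i$ with $x_i>x_{i+1}$, where $x_{n+1}=0$. A $d\times n$ matrix $G$ *recovers* $x$ if $(x+\ker G)\cap B^{(n)}=\{x\}$. By [9, Theorem 5.1], a Gaussian matrix recovers one signal with $k$ uniformly placed jumps, with probability tending to $1$, as soon as $c>k+\frac12$. Here we ask for one matrix that recovers all such signals.

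**Theorem 5.1.** *Fix $k\ge1$ and assume (1.1). Let $G$ be a standard Gaussian $d\times n$ matrix, and let $G'=G\operatorname{diag}(M^{V_1},\dots,M^{V_n})$ with $M$ and $V_i$ as in Theorem 4.2. Each of the following holds with probability tending to $1$.*

(a) *If $c\le ek+\max\{0.65,\frac{e-1}2-\frac2k\}$, then $G$ fails to recover some signal with $k$ jumps.*

(b) *If $c>c_k^*-\varepsilon_k$, then $G$ recovers all signals with at most $k$ jumps.*

(c) *If $c>ek+\log\frac{1+e}2$, then $G'$ recovers all signals with at most $k$ jumps.*

*Proof.* If $x$ has jump set $I$, the cone of feasible directions of $B^{(n)}$ at $x$ is $T_I$. Thus $x$ is recovered exactly when the kernel of the matrix meets $T_I$ only at $0$. The cones $T_I$ increase with $I$. By Lemma 2.1, all signals with at most $k$ jumps are therefore recovered exactly when the walk formed by the columns generates a $k$-neighbourly cone. Now apply Theorems 4.1 and 4.2. $\square$

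The same argument shows that $G$ and $G'$ recover a signal with $k$ uniformly placed jumps with exactly the same probability, namely $\mathbb Ef_k(C_n^B)/\binom nk$. Rescaling the columns at random thus has no effect on the recovery problem considered in [9]. For every fixed $k\ge1$, it nevertheless reduces the number of measurements needed for uniform recovery by at least a constant multiple of $\log n$.
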